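\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{as}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}_T}
\newcommand{\PTS}{\text{PTS}}
\newcommand{\Cost}{\texttt{Cost}}
\newcommand{\Extend}{\texttt{Extend}}
\newcommand{\Rewire}{\texttt{Rewire}}
\newcommand{\npre}{n_{\text{max}}^{\text{pre}}}
\newcommand{\nsuf}{n_{\text{max}}^{\text{suf}}}

\begin{document}

\title{A Short Proof of Completeness and Optimality for Sampling-Based Control Synthesis on Finite Product Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the sampling-based algorithm of Kantaros and Zavlanos for multi-robot temporal logic planning is probabilistically complete and asymptotically optimal. The setting is theirs: the robots are finite transition systems with nonnegative weights, the task is feasible, and optimality is among the prefix-suffix plans of the product automaton. The sampler only has to draw every available move with probability bounded away from zero, which their assumptions imply. The original proof shows that the tree exhausts the reachable states, that rewiring stops, and that the final tree is optimal. We replace these three stages by one deterministic observation. Once the states of a path from the root have been sampled in order, the tree reaches the end of that path at no greater cost, whatever else was sampled in between. Finitely many geometric waiting times then give both guarantees.
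\end{abstract}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{M}{otion} planning in its classical form asks for a collision-free trajectory between two configurations \cite{lavalle}. Missions such as patrolling or repeated rendezvous also constrain the order and recurrence of events, and are commonly written in Linear Temporal Logic (LTL) \cite{baier}. When the robots are modeled by finite transition systems, an optimal plan can be computed from shortest paths and cycles in the product of these systems with a B\"uchi automaton \cite{ulusoy,guo}. The size of this product is exponential in the number of robots.

Kantaros and Zavlanos \cite{kz} avoid storing the product by growing random trees inside it and rewiring them in the manner of $\text{RRT}^*$ \cite{karaman}. Their main result is that this algorithm is probabilistically complete and asymptotically optimal \cite[Theorems 5.9 and 5.11]{kz}. Their proof concerns the whole tree. From the second Borel--Cantelli lemma they derive three lemmas and three corollaries about the sampling process. They then show that the tree comes to contain every reachable state, that each node is rewired only finitely often, and that the costs are optimal once rewiring has stopped.

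We prove both theorems for the same algorithm, under a sampling assumption implied by theirs, without any of these steps. Consider a transition from $u$ to $v$ at a moment when the tree node $u$ is sampled. If $v$ is in the tree, the rewiring step tries the transition at once. If not, the extension step tries it when $v$ is inserted. Hence one pass along a path inserts its states and also brings their costs down to the costs along the path. It remains to wait for one pass along the prefix of a plan and one along its suffix. An arbitrary plan gives completeness, and an optimal plan gives optimality.

The analyses closest to ours are \cite{stylus,dobson,shome,kleinbort,solovey}, and the idea of following one fixed path is taken from them. $\text{STyLuS}^*$ \cite{stylus} is a biased version of the algorithm in \cite{kz} that inherits its guarantees. That paper also obtains exponential convergence rates, using Chernoff bounds along a path, so exponential convergence is not a contribution of ours. The planner $\text{dRRT}^*$ \cite{dobson,shome} also searches a finite graph, and is analyzed by an absorbing Markov chain that advances whenever the next edge of an optimal path is drawn. This works because $\text{dRRT}^*$ reconsiders the parent of a node that is sampled again. The algorithm in \cite{kz} does not, and that step fails for it (Section \ref{sec:case}). In continuous spaces, Kleinbort \emph{et al.} \cite{kleinbort} prove completeness of RRT by Bernoulli trials along a path, and Solovey \emph{et al.} \cite[Claim 1 and Lemma 4]{solovey} bound the cost of $\text{RRT}^*$ using samples that arrive in path order. In the latter argument every sample is a new node, which corresponds to the second of our two cases.

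The first case is the path-relaxation property behind the Bellman--Ford algorithm \cite[Lemma 24.15]{clrs}; for the link between relaxation and sampling-based planning, see \cite{arslan}. What we add is that the two cases fit into a single induction for the algorithm in \cite{kz}, and that this induction can replace its entire analysis. No Borel--Cantelli lemma, Markov chain theorem, or concentration inequality is needed for the two theorems.

Sections \ref{sec:prel} and \ref{sec:problem} fix the notation and the problem, and Section \ref{sec:solution} recalls the algorithm. The proof is in Section \ref{sec:corr}, with two routine lemmas verified in Appendix \ref{sec:lemmas}. Section \ref{sec:case} compares it with earlier arguments on a small example.

\section{Preliminaries}\label{sec:prel}

An LTL formula $\phi$ over a finite set $\mathcal{AP}$ of atomic propositions determines the set $\texttt{Words}(\phi)$ of infinite words over $\Sigma=2^{\mathcal{AP}}$ that satisfy it. We use $\phi$ only through its automaton.

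\begin{definition}[NBA]
A \emph{Nondeterministic B\"uchi Automaton} $B$ consists of a finite state set $\Q_B$, initial states $\Q_B^0\subseteq\Q_B$, accepting states $\Q_B^F\subseteq\Q_B$, and transitions ${\to_B}\subseteq\Q_B\times\Sigma\times\Q_B$. A \emph{run} over a word $\pi_0\pi_1\dots$ is a sequence $q_0q_1\dots$ with $q_0\in\Q_B^0$ and $(q_k,\pi_k,q_{k+1})\in{\to_B}$ for all $k$. The run is \emph{accepting} if it meets $\Q_B^F$ infinitely often.
\end{definition}

For every $\phi$ there is an NBA in which the words with an accepting run are exactly $\texttt{Words}(\phi)$ \cite{vardi,baier}. We fix the NBA $B$ that the algorithm uses.

\section{Problem Formulation}\label{sec:problem}

Each robot $i\in\{1,\dots,N\}$ is a finite transition system with an initial state, nonnegative weights on its transitions, and a set of atomic propositions labeling each state.

\begin{definition}[PTS]
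The states of the \emph{Product Transition System} are the tuples $x=(x_1,\dots,x_N)$ of robot states, and $x^0$ is the tuple of initial states. We write $x\to_{\PTS}y$ if every robot $i$ has a transition from $x_i$ to $y_i$. The weight $w_{\PTS}(x,y)$ is the sum of the weights of these transitions, and $L(x)$ is the union of the labels of the $x_i$.
\end{definition}

An infinite path $\tau=x^0x^1\dots$ of the PTS \emph{satisfies} $\phi$, written $\tau\models\phi$, if $L(x^0)L(x^1)\dots\in\texttt{Words}(\phi)$.

\begin{definition}[PBA]
The state set $\Q_P$ of the \emph{Product B\"uchi Automaton} $P$ consists of the pairs $v=(x,q)$ of a PTS state and an NBA state, and we write $\Pi v=x$. There is a transition $(x,q)\to_P(y,q')$ if $x\to_{\PTS}y$ and $(q,L(x),q')\in{\to_B}$. Its weight $w_P$ is $w_{\PTS}(x,y)$. The state $(x,q)$ is \emph{initial} if $x=x^0$ and $q\in\Q_B^0$, and \emph{accepting} if $q\in\Q_B^F$.
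\end{definition}

A path $p=v_0\dots v_K$ of $P$, where $K\geq0$, has cost $\hat J(p)=\sum_{k=1}^{K}w_P(v_{k-1},v_k)$. A \emph{plan} is given by a \emph{prefix} $p^{\text{pre}}$, which is a path from an initial state to an accepting state $f$, and a \emph{suffix} $p^{\text{suf}}$, which is a path from $f$ to $f$ with at least one transition. The robots execute the projection $\tau=\tau^{\text{pre}}[\tau^{\text{suf}}]^\omega$ onto the PTS of the prefix followed by infinitely many copies of the suffix. We denote the plan by $\tau$ as well, and its cost is
\begin{equation}\label{eq:cost}
J(\tau)=\hat J(p^{\text{pre}})+\hat J(p^{\text{suf}}).
\end{equation}

Every plan satisfies $\phi$, since its NBA components form an accepting run. Conversely, a path of the PTS that satisfies $\phi$, paired with an accepting run, passes twice through some accepting state of $P$. So a plan exists exactly when the task is feasible.

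\begin{problem}\label{pr:problem}
Find a plan $\tau$ of minimum cost \eqref{eq:cost}.
\end{problem}

As in \cite{kz}, the minimum $J^*$ is taken over the plans of $P$. It is attained whenever a plan exists, because only the finitely many plans made of a simple path and a simple cycle need to be considered.

\section{Sampling-based Optimal Control Synthesis}\label{sec:solution}

Algorithms \ref{alg:plans} and \ref{alg:tree} restate the method of \cite{kz}. We set $J(\tau)=\infty$ when no plan is returned.

\begin{algorithm}[t]
\caption{Synthesis of a plan \cite{kz}}\label{alg:plans}
\ForEach{initial state $r$ of $P$}{
  Build $\texttt{ConstructTree}(r,\npre)$\;
  \ForEach{accepting node $f$ of this tree}{
    Take the tree path from $r$ to $f$ as prefix\;
    Search for a suffix at $f$ (Section \ref{sec:suffix})\;
    If one is found, record the pair as a candidate\;
  }
}
\Return{a candidate $\tau$ of least cost, if there is one}\;
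\end{algorithm}

\begin{algorithm}[t]
\caption{$\texttt{ConstructTree}(r,n_{\text{max}})$ \cite{kz}}\label{alg:tree}
$\V=\{r\}$, $\Cost(r)=0$\;
\For{$n=1,\dots,n_{\text{max}}$}{
  Draw $u\in\V$, then $x$ with $\Pi u\to_{\PTS}x$\;
  \ForEach{$q\in\Q_B$}{
    $v=(x,q)$\;
    \lIf{$v\notin\V$}{$\Extend(v)$}
    \lIf{$v\in\V$}{$\Rewire(v)$}
  }
}
\end{algorithm}

\subsection{Construction of Prefix Parts}

Algorithm \ref{alg:tree} maintains a graph $\mathcal{G}_T$ on a node set $\V\subseteq\Q_P$, in which each node other than the root $r$ has a parent. Each node $v$ carries a value $\Cost(v)$, and we put $\Cost(v)=\infty$ for $v\notin\V$.

\subsubsection{Sampling}
An iteration draws $u$ from a distribution $f_{\text{rand}}(\cdot|\V)$ on $\V$, and then $x$ from a distribution $f_{\text{new}}(\cdot|\Pi u)$ on the successors of $\Pi u$ in the PTS. If there is no successor, the iteration does nothing.

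\begin{as}[Sampling]\label{as:sampling}
There is $\epsilon\in(0,1]$ such that at every iteration, conditionally on the earlier iterations, each pair $(u,x)$ with $u\in\V$ and $\Pi u\to_{\PTS}x$ is drawn with probability at least $\epsilon$.
\end{as}

This follows from Assumptions 4.1 and 4.2 of \cite{kz}. Under those assumptions the conditional probability equals $f_{\text{rand}}(u|\V)f_{\text{new}}(x|\Pi u)$, which is positive and depends only on $(\V,u,x)$, and there are finitely many such triples.

\subsubsection{Extending}
The candidate parents in $\Extend(v)$ are all nodes $v'\in\V$ with $v'\to_Pv$. If there are any, $v$ is inserted as a child of one that minimizes $\Cost(v')+w_P(v',v)$, and this minimum becomes $\Cost(v)$.

\subsubsection{Rewiring}
$\Rewire(v)$ examines every $v'\in\V$ with $v\to_Pv'$. If
\begin{equation}\label{eq:rewire}
\Cost(v')>\Cost(v)+w_P(v,v'),
\end{equation}
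then $v$ becomes the parent of $v'$, the right-hand side becomes $\Cost(v')$, and the costs of the descendants of $v'$ are updated accordingly.

We call the execution of the two conditional lines of Algorithm \ref{alg:tree} a \emph{visit} to $v$. A visit that inserts $v$ goes on to call $\Rewire(v)$.

\subsection{Construction of Suffix Parts}\label{sec:suffix}

If $f$ has a self-loop of weight zero, this loop is the suffix. Otherwise $\texttt{ConstructTree}(f,\nsuf)$ is built. Among its nodes $s$ with $s\to_Pf$, if there are any, one that minimizes $\Cost(s)+w_P(s,f)$ is chosen. The suffix is the tree path from $f$ to $s$ followed by the transition back to $f$.

\section{Correctness and Optimality}\label{sec:corr}

Limits in the budgets $\npre$ and $\nsuf$ have their usual meaning for an incremental algorithm. To each initial state $r$, and to each pair $(r,f)$ with $f$ accepting, we attach one unending execution of Algorithm \ref{alg:tree}, rooted at $r$ and at $f$ respectively. Algorithm \ref{alg:plans} reads the trees it needs from these executions after $\npre$ or $\nsuf$ iterations.

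We first study a single execution. The two lemmas are proved in Appendix \ref{sec:lemmas}.

\begin{lem}[Tree invariants]\label{lem:tree}
The graph $\mathcal{G}_T$ is always a tree rooted at $r$ whose edges are transitions of $P$. For $v\in\V$, $\Cost(v)$ is the cost of the tree path from $r$ to $v$. No value $\Cost(v)$ ever increases.
\end{lem}

The next statement is the main step, and it involves no probability.

\begin{prop}[One pass suffices]\label{prop:pass}
Let $p=v_0\dots v_K$ be a path of $P$ with $v_0=r$. Suppose that $v_1,\dots,v_K$ are visited in this order, with arbitrary other visits before and between them. From then on, $\Cost(v_K)\leq\hat J(p)$.
\end{prop}

\begin{IEEEproof}
Choose such visits and let $c_k=\hat J(v_0\dots v_k)$. We show by induction that \emph{the chosen visit to $v_k$ calls $\Rewire(v_k)$ with $\Cost(v_k)\leq c_k$}. For $k=0$ we may count the initialization as such a call, since $\Cost(r)=0$ and rewiring does nothing to a tree with one node.

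Let $k\geq1$, and consider the moment of the call for $v_{k-1}$. From this moment on, $\Cost(v_{k-1})+w_P(v_{k-1},v_k)\leq c_k$.
\begin{itemize}
\item If $v_k\in\V$, then this call examines $v_k$ and leaves $\Cost(v_k)\leq c_k$.
\item If $v_k\notin\V$, then the next visit to $v_k$, which is no later than the chosen one, calls $\Extend(v_k)$ with $v_{k-1}$ as a candidate parent. So $v_k$ is inserted with $\Cost(v_k)\leq c_k$.
\end{itemize}
Costs never increase, so in both cases the chosen visit calls $\Rewire(v_k)$ with $\Cost(v_k)\leq c_k$, and this bound persists.
\end{IEEEproof}

Each state of the path that is in the tree makes the next one available for sampling, so the pass does take place.

\begin{lem}[Waiting for one pass]\label{lem:wait}
Let Assumption \ref{as:sampling} hold, and let $p=v_0\dots v_K$ be a path of $P$ with $v_0=r$. There is a random index $T_p$, finite with probability $1$, such that $\Cost(v_K)\leq\hat J(p)$ after any number $n\geq T_p$ of iterations.
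\end{lem}

Applying Lemma \ref{lem:wait} to a prefix and to a suffix gives completeness, in a form that also controls the cost.

\begin{theorem}[Probabilistic Completeness]\label{thm:compl}
Let Assumption \ref{as:sampling} hold, suppose that Problem \ref{pr:problem} has a solution, and let $\tau'$ be any plan. With probability $1$, for all sufficiently large $\npre$ and $\nsuf$, Algorithm \ref{alg:plans} returns a plan $\tau\models\phi$ with $J(\tau)\leq J(\tau')$.
\end{theorem}

\begin{IEEEproof}
Let $p$ be the prefix of $\tau'$, from $r$ to $f$. Write its suffix as a path $p'$ from $f$ to some state $s$, possibly without transitions, followed by $s\to_Pf$. Apply Lemma \ref{lem:wait} to $p$ in the execution attached to $r$, and to $p'$ in the execution attached to $(r,f)$. Let $\npre\geq T_p$ and $\nsuf\geq T_{p'}$.

Then $f$ is a node of the prefix tree, with cost at most $\hat J(p)$. The search for a suffix at $f$ yields either a loop of cost zero or a cycle of cost at most
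\[
\Cost(s)+w_P(s,f)\leq\hat J(p')+w_P(s,f).
\]
Hence some candidate costs at most $J(\tau')$. By Lemma \ref{lem:tree} every candidate is a plan, and the cheapest one is returned.
\end{IEEEproof}

\begin{theorem}[Asymptotic Optimality]\label{thm:opt}
Let Assumption \ref{as:sampling} hold and suppose that Problem \ref{pr:problem} has a solution. With probability $1$, Algorithm \ref{alg:plans} returns an optimal plan $\tau$ for all sufficiently large $\npre$ and $\nsuf$. In particular,
\begin{equation}
\mathbb{P}\Big(\lim_{\npre,\,\nsuf\to\infty}J(\tau)=J^*\Big)=1.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take $\tau'$ optimal in Theorem \ref{thm:compl}. The returned plan then satisfies $J^*\leq J(\tau)\leq J(\tau')=J^*$.
\end{IEEEproof}

\begin{rem}[The whole tree]
The facts about the whole tree that \cite{kz} establishes on the way are now consequences. Apply Lemma \ref{lem:wait} to one shortest path to each of the finitely many states reachable from $r$. With probability $1$, after finitely many iterations $\mathcal{G}_T$ is a shortest-path tree on these states, and \eqref{eq:rewire} never holds again.
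\end{rem}

\section{Case Study}\label{sec:case}

The following example explains the form of the induction in Proposition \ref{prop:pass}; it is not part of the proof. Take one robot, the task $\phi=\text{true}$, and an NBA with one state, so that $P$ is the transition system of the robot. Its states are $r,a,b,c$, with $r$ initial, and its weighted transitions are
\[
r\xrightarrow{1}a\xrightarrow{1}b\xrightarrow{1}c,\qquad
r\xrightarrow{5}b,\qquad r\xrightarrow{4}c,\qquad c\xrightarrow{0}c.
\]
The optimal prefix is $rabc$, of cost $3$. One possible execution begins as follows.
\begin{center}
\begin{tabular}{cc|ccc}
$n$ & $(u,x)$ & $\Cost(a)$ & $\Cost(b)$ & $\Cost(c)$\\\hline
1 & $(r,b)$ & $\infty$ & 5 & $\infty$\\
2 & $(r,c)$ & $\infty$ & 5 & 4\\
3 & $(r,a)$ & 1 & 2 & 4\\
4 & $(b,c)$ & 1 & 2 & 4\\
5 & $(a,b)$ & 1 & 2 & 3
\end{tabular}
\end{center}

\subsection{Comparison with the Markov Chain Argument}
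After iteration $3$ the tree contains the optimal path $rab$. Iteration $4$ draws the next edge of the optimal prefix, yet nothing changes, because $\Rewire(c)$ examines only transitions that leave $c$. The step that advances the chain in \cite{dobson,shome} is therefore not available here. It is not enough that $b$ has the right cost; $b$ must be \emph{visited} while it has that cost, as in iteration $5$. This is what our induction hypothesis records.

\subsection{Comparison with the Original Argument}
The optimality proof in \cite{kz} uses the statement that every tree node is visited infinitely often \cite[Corollary 5.10]{kz}. That statement needs an exception for the root: here no transition enters $r$, so $r$ is never visited. The theorem is unaffected, since the base case of Proposition \ref{prop:pass} shows that the root needs no visit. Our proof also does not require the sampling events to be independent, which is convenient because their conditional probabilities depend on the random tree.

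\section{Conclusion}

For finite robot models with nonnegative weights and sampling probabilities bounded away from zero, the completeness and optimality of the algorithm in \cite{kz} follow from one fact: an ordered pass along a path from the root makes the tree reach the end of that path at no greater cost. Exploration of the reachable set and termination of rewiring do not have to be proved first.

\appendices
\section{Proofs of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:tree}}
The claims hold initially, and $\Extend$ only attaches a leaf with the correct cost. Suppose that $\Rewire(v)$ changes the parent of $v'$. The weights are nonnegative, so \eqref{eq:rewire} gives $\Cost(v')>\Cost(v)$, and hence $v'$ is not on the tree path from $r$ to $v$. Moving the subtree of $v'$ under $v$ therefore gives a tree again. All costs in that subtree drop by the same amount, and the others are unchanged.\hfill$\blacksquare$

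\subsection{Proof of Lemma \ref{lem:wait}}
Let $t_0=0$, and let $t_k$ be the first iteration after $t_{k-1}$ that visits $v_k$. Suppose that $t_{k-1}=j<\infty$. By Proposition \ref{prop:pass} for the path $v_0\dots v_{k-1}$, we have $v_{k-1}\in\V$ after $j$ iterations. Each later iteration therefore draws $(v_{k-1},\Pi v_k)$ with conditional probability at least $\epsilon$. Such a draw visits $v_k$, because all NBA states are tried. Thus, for all integers $m\geq1$,
\begin{equation}\label{eq:gap}
\mathbb{P}(t_k>j+m\mid t_{k-1}=j)\leq(1-\epsilon)^m.
\end{equation}
Letting $m\to\infty$ shows, by induction on $k$, that each $t_k$ is finite with probability $1$. By Proposition \ref{prop:pass} we can take $T_p=t_K$.\hfill$\blacksquare$

\begin{rem}[Convergence rate]
By \eqref{eq:gap} and a union bound, $\mathbb{P}(T_p>Km)\leq K(1-\epsilon)^m$. Suppose that an optimal plan has $K$ prefix transitions and $S+1$ suffix transitions. Under Assumption \ref{as:sampling}, the proof of Theorem \ref{thm:compl} then gives
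\[
\mathbb{P}\big(J(\tau)\neq J^*\big)\leq(K+S)(1-\epsilon)^m
\]
for $\npre\geq Km$ and $\nsuf\geq Sm$; compare \cite{stylus}. The constant $\epsilon$ can be exponentially small in the number of robots.
\end{rem}

\begin{rem}[Time-varying distributions]
Theorems \ref{thm:compl} and \ref{thm:opt} use Assumption \ref{as:sampling} only to make the $t_k$ finite. They therefore also hold under the conditions of \cite[Remarks A.1 and A.2]{kz}. There, the conditional probabilities of drawing a given tree node $u$ have a divergent sum, and so do the conditional probabilities of drawing a given successor $x$, summed over the iterations that draw $u$. For this extension only, we use L\'evy's form of the Borel--Cantelli lemma \cite[Section 12.15]{williams}: if $(\mathcal{F}_j)$ is a filtration and $A_j\in\mathcal{F}_j$, then almost surely on the event $\sum_j\mathbb{P}(A_j\mid\mathcal{F}_{j-1})=\infty$, infinitely many $A_j$ occur. Let $\mathcal{F}_j$ be generated by the first $j$ draws, counting two per iteration. A first application shows that $u$ is drawn infinitely often, and a second shows that the pair $(u,x)$ is. So each $t_k$ is again finite with probability $1$.
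\end{rem}

\begin{thebibliography}{99}

\bibitem{lavalle}
S.~M. LaValle, \emph{Planning Algorithms}. Cambridge University Press, 2006.

\bibitem{baier}
C.~Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{ulusoy}
A.~Ulusoy, S.~L. Smith, X.~C. Ding, C.~Belta, and D.~Rus, ``Optimality and robustness in multi-robot path planning with temporal logic constraints,'' \emph{Int. J. Robotics Research}, vol.~32, no.~8, 2013.

\bibitem{guo}
M.~Guo and D.~V. Dimarogonas, ``Multi-agent plan reconfiguration under local LTL specifications,'' \emph{Int. J. Robotics Research}, vol.~34, no.~2, 2015.

\bibitem{kz}
Y.~Kantaros and M.~M. Zavlanos, ``Sampling-based optimal control synthesis for multi-robot systems under global temporal tasks,'' \emph{IEEE Trans. Automatic Control}, vol.~64, no.~5, 2019. Statement numbers refer to arXiv:1706.04216.

\bibitem{karaman}
S.~Karaman and E.~Frazzoli, ``Sampling-based algorithms for optimal motion planning,'' \emph{Int. J. Robotics Research}, vol.~30, no.~7, pp.~846--894, 2011.

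\bibitem{stylus}
Y.~Kantaros and M.~M. Zavlanos, ``STyLuS*: A temporal logic optimal control synthesis algorithm for large-scale multi-robot systems,'' \emph{Int. J. Robotics Research}, vol.~39, no.~7, 2020. arXiv:1809.08345.

\bibitem{dobson}
A.~Dobson, K.~Solovey, R.~Shome, D.~Halperin, and K.~E. Bekris, ``Scalable asymptotically-optimal multi-robot motion planning,'' in \emph{Int. Symp. Multi-Robot and Multi-Agent Systems}, 2017. arXiv:1706.09932.

\bibitem{shome}
R.~Shome, K.~Solovey, A.~Dobson, D.~Halperin, and K.~E. Bekris, ``dRRT*: Scalable and informed asymptotically-optimal multi-robot motion planning,'' \emph{Autonomous Robots}, vol.~44, 2020. arXiv:1903.00994.

\bibitem{kleinbort}
M.~Kleinbort, K.~Solovey, Z.~Littlefield, K.~E. Bekris, and D.~Halperin, ``Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation,'' \emph{IEEE Robotics and Automation Letters}, vol.~4, no.~2, 2019. arXiv:1809.07051.

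\bibitem{solovey}
K.~Solovey, L.~Janson, E.~Schmerling, E.~Frazzoli, and M.~Pavone, ``Revisiting the asymptotic optimality of RRT*,'' in \emph{IEEE Int. Conf. Robotics and Automation}, 2020. arXiv:1909.09688.

\bibitem{clrs}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein, \emph{Introduction to Algorithms}, 3rd~ed. MIT Press, 2009.

\bibitem{arslan}
O.~Arslan and P.~Tsiotras, ``Use of relaxation methods in sampling-based algorithms for optimal motion planning,'' in \emph{IEEE Int. Conf. Robotics and Automation}, 2013, pp.~2421--2428.

\bibitem{vardi}
M.~Y. Vardi and P.~Wolper, ``An automata-theoretic approach to automatic program verification,'' in \emph{Symp. Logic in Computer Science}, 1986.

\bibitem{williams}
D.~Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
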